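\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PPP}{\mathrm{PPP}}

\title{Stick-Breaking without Poisson Counts:\\ A Three-Moment Theorem for the Gamma Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stick-breaking construction of the gamma process due to Roychowdhury and Kulis generates a Poisson number of atoms in each of infinitely many rounds. The resulting measure carries no round labels, and we ask how much of the Poisson assumption can be seen in it. We let the round counts be independent copies of an arbitrary integrable count $C$, and prove that the law of the measure is either mutually absolutely continuous with a gamma process or singular to every gamma process. The first case occurs exactly when $C$ has the first three moments of a Poisson distribution and $\E[C^4/\log^2(2+C)]<\infty$. Under this tail condition we classify all such constructions up to equivalence. Finally, we show that counts bounded by three suffice for equivalence and counts bounded by two do not. Suitable counts bounded by $m$ give total variation error $O((m!)^{-1/10})$ in the infinite Gamma-Poisson model, uniformly in the number of observations.
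\end{abstract}

\section{Introduction}
Stick-breaking constructions describe a nonparametric prior through a list of independent variables, which is the form that mean-field inference needs. For the gamma process, Roychowdhury and Kulis~\cite{rk} proceed in rounds. Round $i$ produces a Poisson number $C_i$ of atoms. Each of them receives its own stick, broken $i$ times, and an independent exponential multiplier.

The Poisson counts make the correctness proof short, because every round is then a Poisson process. They are less convenient for inference: they are unbounded, and the algorithms of~\cite{rk} track them through a latent round indicator for every atom. Yet the rounds are never observed, and they overlap heavily, since the log-weights of round $i$ are spread over a range shared with about $\sqrt i$ other rounds. It is therefore natural to ask what would change if the counts were not Poisson. Could an observer who sees every weight of one draw tell the difference?

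In this paper we answer this question. Let the counts be independent copies of $C$, with $0<\E C<\infty$. We prove that the construction has the same null sets as a gamma process if and only if
\[
\E C=\operatorname{Var}C=\E(C-\E C)^3
\qquad\text{and}\qquad
\E\frac{C^4}{\log^2(2+C)}<\infty .
\]
In every other case, one draw distinguishes it from any given gamma process without error. For example, let $C$ take the values $0,1,3$ with probabilities $\frac13,\frac12,\frac16$. The resulting measure has every almost sure property of the gamma process. A Poisson count capped at any fixed level, however high, gives a singular law. We also compare two non-Poisson constructions with each other, and give an error bound for bounded counts that does not depend on the sample size.

A heuristic explains the number three. Near round $b^2$, groups of about $b$ rounds are blurred together. A discrepancy in the $r$-th cumulant of $C$ changes the total count of such a group by about $b^{2-r}$ in squared Hellinger distance, and $\sum_b b^{2-r}$ diverges exactly when $r\le3$. A proof must also control the positions of the points, rare large counts, and arithmetic constraints such as $C$ being always even. Our main step shows that, for any non-constant $C$, the late rounds contain an independent Poisson process up to a small error in total variation. This Poisson process then masks the exchange of one count distribution for another.

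\medskip
\noindent\textbf{Related Work.} The construction of~\cite{rk} builds on stick-breaking for the beta process~\cite{pzwgc,pbj}, and was extended by Campbell et al.~\cite{chhb} to the class of decoupled Bondesson representations. All of these use Poisson counts. Bondesson's series~\cite{bond} needs no counts, but its atoms share one stick and have dependent weights. The error analyses in~\cite{rk,chhb,nhmmb} concern approximations with finitely many atoms, whose size must grow with the sample. The measures studied here keep infinitely many atoms. The quasi-invariance theorem of~\cite{tvy} gives a different family of laws equivalent to the gamma process, obtained by rescaling its weights.

When $C\equiv1$, the logarithms of the sticks form a decoupled random walk in the sense of~\cite{aik}. By Kostlan's theorem~\cite{kostlan} they are, up to sign and scale, the squared moduli of the infinite Ginibre process. The limit theorems of~\cite{aik} exhibit non-Poisson fluctuations on the scale $\sqrt i$ that we use. Lattices whose points are randomly replicated and displaced are compared with the Poisson process, in a convex ordering, in~\cite{by}.

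The closest results on absolute continuity are those of Peres and Sly~\cite{ps}, who decide when finitely many points can be inserted into or deleted from a perturbed lattice, and of Han and Niles-Weed~\cite{hnw}, who compare an unlabeled finite sample of independent points with an i.i.d.\ sample. From~\cite{ps} we borrow the idea of splitting off a common component of neighboring distributions and passing surplus points along their overlaps. We also use Lindeberg's replacement method, the standard bound on $\chi^2$ distances between mixtures by differences of moments (see~\cite{wy}), and summation of Hellinger distances as in Kakutani's theorem~\cite{kak}. That theorem does not apply directly, because the sequences of labeled rounds are mutually singular whenever the count laws differ. We know of no earlier criterion for equivalence once the labels are removed.

\section{Background}
\subsection{Stick-breaking with general round counts}
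Fix $c>0$ and a diffuse probability measure $H$ on a Polish space $\Omega$. A \emph{count} is a random variable $C$ in $\{0,1,2,\dots\}$ with $0<\E C<\infty$. For $\alpha>0$, let $P_{\alpha,C}$ be the law of
\begin{equation}\label{eq:G}
G=\sum_{i=1}^\infty\sum_{j=1}^{C_i}E_{ij}e^{-T_{ij}}\delta_{\omega_{ij}},
\end{equation}
where $C_i\sim C$, $E_{ij}\sim\mathrm{Exp}(c)$, $T_{ij}\sim\mathrm{Gamma}(i,\alpha)$ and $\omega_{ij}\sim H$ are all independent. Write $\Gamma_\theta$ for the law of the gamma process with rate measure $\theta p^{-1}e^{-cp}\,dp\,H(d\omega)$. Theorem 1 of~\cite{rk} states that
\begin{equation}\label{eq:rk}
P_{\alpha,\mathrm{Poisson}(\gamma)}=\Gamma_{\alpha\gamma}.
\end{equation}

The first three factorial cumulants of $C$ are
\[
\kappa_1=\E C,\qquad \kappa_2=\operatorname{Var}C-\E C,\qquad
\kappa_3=\E(C-\E C)^3-3\operatorname{Var}C+2\E C .
\]
Thus $C$ has the first three moments of a Poisson law exactly when $\kappa_2=\kappa_3=0$. Our tail condition is
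\begin{equation}\tag{T}\label{T}
\E\big[C^4/\log^2(2+C)\big]<\infty .
\end{equation}
The \emph{span} of a non-constant count is the greatest common divisor of the differences between its possible values.

The variable $\alpha T_{ij}$ has density $f_i(x)=x^{i-1}e^{-x}/(i-1)!$ on $(0,\infty)$, and $\sum_if_i=1$. For a set $\mathcal I$ of rounds, put
\[
\Pi^C_{\mathcal I}=\sum_{i\in\mathcal I}\sum_{j\le C_i}\delta_{\alpha T_{ij}} .
\]
We omit $\mathcal I$ when all rounds are used. The measure $G$ is obtained from $\Pi^C$ by a Markov kernel that does not depend on $C$.

\subsection{Distances and standard tools}
Two laws are \emph{equivalent} if they have the same null sets. We write $\TV$ for total variation distance and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and apply both to random objects through their laws. Recall that $\TV\le h$, that neither increases under a Markov kernel, and that $\TV$ and $h^2$ are subadditive over countable products. A Poisson process of intensity $\mu$ is denoted by $\PPP(\mu)$, and $|\Lambda|$ is the number of points of $\Lambda$. Point processes that are added together are independent unless we say otherwise. We write $(k)_r=k(k-1)\cdots(k-r+1)$. The letters $K$ and $\epsilon$ denote positive constants that may change from line to line.

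We use three classical results.

\emph{Mecke's formula} \cite[Ch.~4]{lp}. Let $\Lambda\sim\PPP(\mu)$ with $\mu$ finite, and let $\phi\,d\mu$ be a probability measure. Adding $k$ independent points from $\phi\,d\mu$ to $\Lambda$ gives a law with density
\begin{equation}\label{eq:mecke}
\ell_k(\Lambda)=\sum_{(x_1,\dots,x_k)}\phi(x_1)\cdots\phi(x_k)
\end{equation}
with respect to the law of $\Lambda$. The sum is over ordered tuples of distinct points of $\Lambda$, and $\ell_0=1$.

\emph{The local Edgeworth expansion} \cite[Ch.~VII]{petrov}. Let $S_n$ be a sum of $n$ i.i.d.\ integer variables with span $d$, variance $\sigma^2>0$ and a finite absolute moment of integer order $k\ge3$. Uniformly over $y$ in the residue class of $S_n$ modulo $d$,
\begin{equation}\label{eq:edge}
\frac{\sigma\sqrt n}{d}\,\Prob(S_n=y)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big(1+\sum_{\nu=1}^{k-2}\frac{Q_\nu(x)}{n^{\nu/2}}\Big)+o\big(n^{-(k-2)/2}\big).
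\end{equation}
Here $x=(y-\E S_n)/(\sigma\sqrt n)$, and the polynomials $Q_\nu$ depend only on the first $k$ moments.

\emph{L\'evy's inequality} \cite[Ch.~2]{lt}. Independent symmetric random vectors $V_1,\dots,V_n$ in a finite-dimensional normed space satisfy
\[
\Prob(\max_j\|V_j\|>x)\le2\,\Prob(\|V_1+\dots+V_n\|>x).
\]

\section{Equivalence of the Stick-breaking Constructions}
\subsection{Blocks of rounds}
We group the rounds into blocks $B_b=\{b^2,\dots,(b+1)^2-1\}$, of size $2b+1$. The rounds in two adjacent blocks have a common component.

\begin{lem}\label{lem:block}
There are an absolute constant $A$ and positive probability densities $g_b$ on $(0,\infty)$, $b\ge9$, such that for all $i\in B_b\cup B_{b+1}$,
\[
f_i\ge \frac{g_b}{A},\qquad \int\frac{f_i^2}{g_b}\le A,\qquad \int g_b\wedge g_{b+1}\ge\frac1{2A}.
\]
\end{lem}
\begin{proof}
Put $u=b^2$, $v=(b+2)^2$ and $w=f_u\wedge f_v$. The sequence $i\mapsto f_i(x)$ is log-concave, so $f_i\ge w$ for $u\le i\le v$. For such $i$ and $j\in\{u,v\}$ we have $|i-j|\le4b+4$ and $2i-j\ge b^2/2$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$,
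\[
\int\frac{f_i^2}{f_j}=\frac{\Gamma(2i-j)\Gamma(j)}{\Gamma(i)^2}\le\exp\Big(\frac{4(4b+4)^2}{b^2}\Big)\le e^{80}.
\]
Hence $\int f_i^2/w\le A:=2e^{80}$, and Cauchy--Schwarz gives $\int w\ge1/A$. The density $g_b=w/\int w$ has the first two properties. For $i\in B_{b+1}$ we then have $\int f_i^2/(g_b\wedge g_{b+1})\le2A$, and Cauchy--Schwarz gives the third.
\end{proof}

Note that $\sum_b b\,g_b\le A\sum_if_i=A$, so the intensities used below are locally finite.

\subsection{Finding a Poisson process in the rounds}
If $C$ is always even, no finite set of rounds contains a Poisson process, even approximately. The next lemma shows that such constraints disappear along an infinite chain of overlapping blocks.

\begin{lem}\label{lem:res}
Let $d\ge2$ and $\rho=1-\cos(\pi/d)$. Let $\mu_b$, $b\ge b_0$, be finite measures with a locally finite sum. Suppose that $\mu_b\wedge\mu_{b+1}$ has mass $2m_b$, where $m_b\to\infty$. Let the $\Lambda^*_b$ be independent, each distributed as $\PPP(\mu_b)$ conditioned on its number of points being divisible by $d$. Then
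\[
\TV\Big(\sum_b\Lambda^*_b,\ \PPP\Big(\sum_b\mu_b\Big)\Big)\le2d\sum_be^{-\rho m_b}.
\]
\end{lem}
\begin{proof}
All congruences are modulo $d$. Summing over the $d$-th roots of unity gives, for every residue $x$,
\begin{equation}\label{eq:roots}
\begin{split}
|d\,\Prob(\mathrm{Poisson}(m)\equiv x)-1|&\le de^{-\rho m},\\
|d\,\Prob(\mathrm{Bin}(s,\tfrac12)\equiv x)-1|&\le d(1-\rho)^s .
\end{split}
\end{equation}
Put $\nu_b=\frac12(\mu_b\wedge\mu_{b+1})$ and $\nu_{b_0-1}=0$. Split $\PPP(\mu_b)$ into independent Poisson processes of intensities $\mu_b-\nu_{b-1}-\nu_b$, $\nu_{b-1}$ and $\nu_b$. Call their sizes $U_b,L_b,R_b$, and let
\[
\mathcal A_b=\{U_b+L_b+R_b\equiv0\},\qquad S_b=R_b+L_{b+1}.
\]
Here $S_b$ counts all points drawn from $\nu_b$. With or without conditioning on the $\mathcal A_b$, the superposition is generated from $(U_b,S_b)_{b\ge b_0}$ by the same kernel. It therefore suffices to bound, as $n\to\infty$, the distance between the two laws of $W_n=(U_b,S_b)_{b\le n}$.

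Of the conditionings with $b>n$, only $\mathcal A_{n+1}$ affects $W_n$, and it does so through $L_{n+1}$. By \eqref{eq:roots} applied to $R_{n+1}$, its effect tends to zero in total variation. We may thus condition only on $\bigcap_{b\le n}\mathcal A_b$. This event says that, for each $b\le n$,
\[
R_b\equiv x_b:=-\sum_{b'\le b}U_{b'}-\sum_{b'<b}S_{b'} .
\]
Under the unconditioned law, given $W_n$, the $R_b$ are independent $\mathrm{Bin}(S_b,\frac12)$ variables. So the conditioned law of $W_n$ has density
\[
Z=\prod_{b\le n}\frac{d\,\Prob(R_b\equiv x_b\mid W_n)}{d\,\Prob(\mathcal A_b)}
\ \ge\ 1-d\sum_{b\le n}\big((1-\rho)^{S_b}+e^{-\rho m_b}\big).
\]
The distance equals $\E(1-Z)_+$, and $\E(1-\rho)^{S_b}=e^{-2\rho m_b}$. The bound follows.
\end{proof}

\begin{lem}\label{lem:extract}
Let $C$ be a non-constant count. There are $\delta,K>0$ with the following property. For large $b_0$, let $\mathcal I$ consist of all odd, or of all even, integers $i\ge b_0^2$. Then there is a point process $\Xi$ such that
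\[
\TV(\Pi^C_{\mathcal I},\,\Xi+\Lambda)\le K/b_0,\qquad\text{where }\Lambda\sim\PPP\Big(\delta\sum_{b\ge b_0}b\,g_b\Big).
\]
\end{lem}
\begin{proof}
Let $d$ be the span of $C$.

\emph{Step 1: an auxiliary count.} We construct a bounded count $D$, divisible by $d$ and of span $d$, with the first seven moments of $\mathrm{Poisson}(\lambda)$ for some $\lambda$. Let $x_0,\dots,x_7$ be the nodes of the eight-point Gauss rule for the standard normal law. Its weights are positive. For large $\lambda$, let $k_j$ be a multiple of $d$ nearest to $\lambda+x_j\sqrt\lambda$. Put mass $1/\lambda$ at $k_0+d$. Choose the masses at $k_0,\dots,k_7$ so that the moments of $(D-\lambda)/\sqrt\lambda$ of orders $0,\dots,7$ take their Poisson values. As $\lambda\to\infty$, the matrix of this linear system tends to an invertible Vandermonde matrix, and the right side tends to the normal moments. The solution therefore tends to the Gauss weights. Fix $\lambda$ so large that it is positive.

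Let $S_n$ be a sum of $n$ independent copies of $D$, and let $Z_n\sim\mathrm{Poisson}(\lambda n)$. Applying \eqref{eq:edge} with $k=7$ to both gives
\[
\Prob(S_n=y)=d\,\Prob(Z_n=y)+o(n^{-3})
\]
uniformly over multiples $y$ of $d$. Both variables lie in $[0,Kn]$ except with exponentially small probability. Summing over $y$ and normalizing,
\begin{equation}\label{eq:SZ}
\TV\big(S_n,\ Z_n\text{ conditioned on }Z_n\in d\mathbb Z\big)\le Kn^{-2}.
\end{equation}

\emph{Step 2: a mixture decomposition.} By the definition of the span, a sum of sufficiently many copies of $C$ has two possible values that differ by $d$. Longer sums then have arbitrarily long progressions of step $d$ among their possible values. So there are integers $q\ge1$ and $a\ge0$ such that every possible value of $a+D$ is a possible value of $C_1+\dots+C_q$.

Consider the superposition of any $q$ rounds of $B_b$. Since $f_i\ge g_b/A$ and $D$ is bounded, its law is at least $\eta$ times the law of $a+D$ independent points from $g_b$, for some $\eta\in(0,1)$ independent of $b$. We may therefore generate it by first declaring the group \emph{good} with probability $\eta$. A good group consists of $a+D$ independent points from $g_b$, and any other group is drawn from the residual law.

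\emph{Step 3: collecting the good groups.} Form $\lfloor b/q\rfloor$ disjoint groups in $B_b\cap\mathcal I$, and let $n_b=\lfloor\eta b/(2q)\rfloor$. Except with probability $Ke^{-\epsilon b_0}$, every block $b\ge b_0$ has at least $n_b$ good groups. For each block, draw in advance $n_b$ independent samples, each consisting of $D$ points from $g_b$, and use them in its first $n_b$ good groups. Let $\Xi_0$ consist of all other points of $\Pi^C_{\mathcal I}$. It is independent of these samples.

Outside the exceptional event, $\Pi^C_{\mathcal I}$ is the sum of $\Xi_0$ and, for each $b$, of $S_{n_b}$ independent points from $g_b$. By \eqref{eq:SZ}, replacing the latter by the processes $\Lambda_b^*$ of Lemma~\ref{lem:res}, with $\mu_b=\lambda n_bg_b$, costs at most $K\sum_{b\ge b_0}n_b^{-2}\le K/b_0$. If $d=1$ these processes are already Poisson. If $d\ge2$, Lemma~\ref{lem:block} gives $m_b\ge\epsilon b$, so Lemma~\ref{lem:res} removes the conditioning at a cost of $Ke^{-\epsilon b_0}$. Finally, take $\delta=\lambda\eta/(4q)$ and let $\Xi$ be $\Xi_0$ plus a Poisson process of intensity $\sum_b(\lambda n_b-\delta b)g_b$.
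\end{proof}

\subsection{Exchanging the counts}
In the presence of $\Lambda$, the effect of changing one round can be computed explicitly.

\begin{lem}\label{lem:swap}
Let $C,C'$ satisfy \eqref{T} and have the same first three moments. Let $\delta>0$, let $\Lambda\sim\PPP(\delta\sum_{b\ge b_0}bg_b)$, and put $M_b=\sqrt{\delta b\log b/(2A)}$. For large $b_0$ and any set $\mathcal I$ of rounds $i\ge b_0^2$,
\[
\TV(\Lambda+\Pi^C_{\mathcal I},\Lambda+\Pi^{C'}_{\mathcal I})\le Kb_0^{-1/4}+\sum_{b\ge b_0}(2b+1)\big[\Prob(C>M_b)+\Prob(C'>M_b)\big].
\]
The right side tends to zero as $b_0\to\infty$.
\end{lem}
\begin{proof}
The inequality $M_b<C$ implies $b\le KC^2/\log(2+C)$, so the series converges by \eqref{T}. In block $b$, replace $C$ by $\tilde C=C\mathbf 1\{C\le M_b\}$, and likewise $C'$ by $\tilde C'$. The series bounds the cost of doing so.

Let $\Delta_r=\E(\tilde C)_r-\E(\tilde C')_r$. Then $\Delta_0=0$, and for large $b$,
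\begin{equation}\label{eq:delta}
|\Delta_r|\le KM_b^{r-4}\log^2M_b\qquad(r\ge1),
\end{equation}
with $K$ independent of $r$. For $r\ge4$ this follows from \eqref{T} and $\tilde C,\tilde C'\le M_b$. For $r\le3$ the untruncated moments agree, so $|\Delta_r|\le\E[C^r;C>M_b]+\E[C'^r;C'>M_b]$. Now use \eqref{T} and the fact that $x^{r-4}\log^2(2+x)$ is eventually decreasing.

Write $\Lambda=\sum_b\Lambda_b$ with $\Lambda_b\sim\PPP(\delta bg_b)$. Fix $i\in B_b$ and take $\phi=f_i/(\delta bg_b)$ in \eqref{eq:mecke}. Lemma~\ref{lem:block} gives
\[
\phi\ge\frac1{A\delta b},\qquad \tau:=\int\phi f_i\le\frac A{\delta b}.
\]
By Mecke's formula, $\E[\ell_k\ell_l]$ is the mean of $\ell_l$ after $k$ points from $f_i$ have been added to $\Lambda_b$. Sort the $l$-tuples by the number $r$ of added points they contain. Each added point contributes a factor $\tau$, and the remaining entries contribute $\E\ell_{l-r}=1$. Hence
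\[
\E[\ell_k\ell_l]=\sum_{r\ge0}\binom lr(k)_r\tau^r=\sum_{r\ge0}(k)_r(l)_r\frac{\tau^r}{r!}.
\]
The two versions of ``$\Lambda_b$ plus round $i$'' have densities $\ell=\sum_k\Prob(\tilde C=k)\ell_k$ and $\ell'=\sum_k\Prob(\tilde C'=k)\ell_k$. By \eqref{eq:delta} and $\tau M_b^2\le\frac12\log b$,
\[
\E(\ell-\ell')^2=\sum_r\Delta_r^2\frac{\tau^r}{r!}\le KM_b^{-8}(\log M_b)^4e^{\tau M_b^2}\le Kb^{-7/2}.
\]

Fix $k_0$ with $\Prob(C'=k_0)>0$. For large $b$, every configuration with at least $\delta b/2$ points satisfies $\ell'\ge\Prob(C'=k_0)(4A)^{-k_0}$. On such configurations, $(\sqrt\ell-\sqrt{\ell'})^2\le K(\ell-\ell')^2$. The other configurations have probability at most $\Prob(|\Lambda_b|<\delta b/2)\le e^{-\delta b/8}$ under either version. So the Hellinger distance between the two versions is at most $Kb^{-7/4}$.

Now exchange the rounds of $B_b\cap\mathcal I$ one at a time. Adding the other rounds does not increase $h$, so by the triangle inequality the two versions of the whole block, including $\Lambda_b$, are within Hellinger distance $Kb^{-3/4}$. The blocks are independent. The total squared distance is therefore at most $K\sum_{b\ge b_0}b^{-3/2}\le Kb_0^{-1/2}$.
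\end{proof}

\begin{thm}\label{thm:equiv}
If the counts $C,C'$ satisfy \eqref{T} and have the same first three moments, then $P_{\alpha,C}$ and $P_{\alpha,C'}$ are equivalent for every $\alpha>0$.
\end{thm}
\begin{proof}
If one count is constant, the two are equal. Assume that neither is. Call the rounds $i\le n:=b_0^2-1$ the head and the others the tail.

Apply Lemma~\ref{lem:extract} to the odd rounds of the tail. Using the Poisson process it provides, Lemma~\ref{lem:swap} changes the even rounds from $C$ to $C'$. We then restore the odd rounds, at a further cost of $K/b_0$. Next apply Lemma~\ref{lem:extract} to the even rounds, which now have count $C'$, and change the odd rounds in the same way. This gives
\begin{equation}\label{eq:merge}
\TV(\Pi^C_{\rm tail},\Pi^{C'}_{\rm tail})\to0\qquad(b_0\to\infty).
\end{equation}
For fixed $j$, we have $\TV(\mathrm{Poisson}(m)+j,\mathrm{Poisson}(m))\to0$ as $m\to\infty$. So Lemma~\ref{lem:extract} also shows that adding $j$ independent points from $g_{b_0}$ to $\Pi^{C'}_{\rm tail}$ changes its law by $o(1)$ in total variation.

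Let $d'$ be the span of $C'$, and let $S'=C_1'+\dots+C_n'$. Form $\Theta$ by adding to $\Pi^C_{\rm head}$ between $0$ and $d'-1$ points from $g_{b_0}$, so that $|\Theta|$ lies in the residue class of $S'$ modulo $d'$. Conditioning on the head and using the preceding paragraph,
\[
\TV(\Pi^C,\ \Theta+\Pi^{C'}_{\rm tail})\to0 .
\]
The variables $(|\Theta|-\E S')/\sqrt n$ are tight, because $\E C=\E C'$. By \eqref{eq:edge} with $k=3$, the probability that $|\Theta|$ is a possible value of $S'$ tends to one. Restricted to this event, the law of $\Theta$ is absolutely continuous with respect to that of $\Pi^{C'}_{\rm head}$, because every $f_i$ is positive on $(0,\infty)$.

A null set for $\Pi^{C'}$ therefore has probability $o(1)$ under $\Pi^C$. As $b_0$ is arbitrary, it has probability zero. By symmetry the laws of $\Pi^C$ and $\Pi^{C'}$ are equivalent. So are their images under the kernel that produces $G$.
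\end{proof}

\section{Singularity and the Classification}
We now show that \eqref{eq:rk} and Theorem~\ref{thm:equiv} account for all equivalences. Primed symbols refer to the pair $(\alpha',C')$.

\begin{thm}\label{thm:class}
Let $C,C'$ be counts, and suppose that $C'$ satisfies \eqref{T}. Then $P_{\alpha,C}$ and $P_{\alpha',C'}$ are equivalent if $C$ satisfies \eqref{T} and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\alpha=\alpha'$ and $\kappa_r=\kappa_r'$ for $r=1,2,3$;
\item[(b)] $\alpha\kappa_1=\alpha'\kappa_1'$ and $\kappa_2=\kappa_3=\kappa_2'=\kappa_3'=0$.
\end{enumerate}
In every other case they are mutually singular.
\end{thm}
\begin{proof}
Case (a) is Theorem~\ref{thm:equiv}. In case (b), Theorem~\ref{thm:equiv} and \eqref{eq:rk} show that both laws are equivalent to $\Gamma_{\alpha\kappa_1}$.

For singularity, let $\mathcal N(I)$ count the atoms of $G$ whose negative log-weight lies in $I$. Since $H$ is diffuse, the terms of \eqref{eq:G} are distinct atoms. The negative log-weights in round $i$ are copies of $Y_i=T_{i1}+\xi$, where $\xi=-\log E_{i1}$. From $\sum_if_i=1$ we get
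\begin{equation}\label{eq:mean}
\E\mathcal N(I)=\kappa_1\sum_i\Prob(Y_i\in I)=\alpha\kappa_1\int_I\Prob(\xi<y)\,dy .
\end{equation}
The variable $\xi$ has a finite moment generating function near zero, so Chernoff's bound gives
\begin{equation}\label{eq:conc}
\Prob(|Y_i-i/\alpha|>x)\le K\exp\{-\epsilon\min(x^2/i,x)\}.
\end{equation}

\emph{Step 1: the tail condition is necessary.} The mean of an integrable random vector lies in the convex hull of its values. Applied to $(C',C'^2,C'^3)$, this gives a bounded count with the same first three moments as $C'$. By Theorem~\ref{thm:equiv} we may assume in this step that $C'$ is bounded.

For $i\ge2$ put $a_i=i^{1/4}\sqrt{\log i}$ and $I_i=[i/\alpha-L\sqrt i,\,i/\alpha+L\sqrt i]$. Choose $L$ so that $\Prob(Y_i\in I_i)\ge\frac12$ for all $i$. Consider the event
\[
\mathcal E=\Big\{\sup_{i\ge2}\,|\mathcal N(I_i)-\E'\mathcal N(I_i)|/a_i<\infty\Big\}.
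\]
In the primed model, $\mathcal N(I_i)$ is a sum of independent, uniformly bounded contributions from the rounds, and its variance is $O(\sqrt i)$ by \eqref{eq:mean}. Bernstein's inequality and the Borel--Cantelli lemma give $\Prob'(\mathcal E)=1$.

Suppose that the two laws are not singular. Then $\Prob(\mathcal E)>0$. Changing finitely many rounds does not affect $\mathcal E$, so $\Prob(\mathcal E)=1$ by the zero-one law. Take two independent copies of the unprimed model. Let $Z_{ji}$ be the difference between their round-$j$ contributions to $\mathcal N(I_i)$. Then $W=\sup_i|\sum_jZ_{ji}|/a_i$ is almost surely finite. Choose $x>0$ with $\Prob(W>x)\le\frac14$.

The vectors $(Z_{ji}/a_i)_{2\le i\le n}$, $j\ge1$, are independent and symmetric. Apply L\'evy's inequality in the supremum norm, treating the rounds $j>n$ as one summand, and let $n\to\infty$. The union of the independent events $\{|Z_{jj}|>xa_j\}$ then has probability at most $\frac12$. Hence their probabilities are summable.

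For large $j$, given $C_j>8xa_j$, round $j$ of the first copy puts more than $2xa_j$ points in $I_j$ with probability at least $\frac12$. Independently, round $j$ of the second copy has at most $xa_j$ points with probability at least $\frac12$. It follows that $\sum_j\Prob(C>8xa_j)<\infty$. Since $\#\{j:a_j<y\}\asymp y^4/\log^2y$ as $y\to\infty$, this is \eqref{T}.

\emph{Step 2: the discrepancy in one window.} Suppose now that both counts satisfy \eqref{T} and that (a) and (b) both fail. For $s>0$ let $J_t=[t,t+s\sqrt t]$ and $\pi_i=\Prob(Y_i\in J_t)$. We claim that for $r=1,2,3$, as $t\to\infty$,
\begin{equation}\label{eq:psi}
\frac1{\alpha\sqrt t}\sum_i\pi_i^r\to\psi_r(\alpha,s):=\int_{\mathbb R}\big[\Phi(\sqrt\alpha(y+s))-\Phi(\sqrt\alpha y)\big]^rdy,
\end{equation}
where $\Phi$ is the standard normal distribution function. The left side equals $\int\pi_{\lceil\alpha(t-y\sqrt t)\rceil}^r\,dy$, with $\pi_i=0$ for $i\le0$. The integrand converges pointwise by the central limit theorem. For $r=1$ the integrals converge to $s=\psi_1(\alpha,s)$ by \eqref{eq:mean}. Since $\pi_i^r\le\pi_i$, generalized dominated convergence proves the claim. We also have
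\begin{equation}\label{eq:psilim}
\lim_{s\to\infty}\frac{\psi_r(\alpha,s)}s=1,\qquad
\lim_{s\to0}\frac{\psi_r(\alpha,s)}{s^r}=\alpha^{(r-1)/2}\int(\Phi')^r .
\end{equation}

We choose $r\le3$ and $s$ so that
\[
\Delta:=\alpha\kappa_r\psi_r(\alpha,s)-\alpha'\kappa_r'\psi_r(\alpha',s)\ne0,
\]
while $\kappa_l\sum_i\pi_i^l=\kappa_l'\sum_i(\pi_i')^l$ for all $1\le l<r$ and all $t$. There are three cases.
\begin{itemize}
\item If $\alpha\kappa_1\ne\alpha'\kappa_1'$, take $r=1$.
\item If $\alpha\kappa_1=\alpha'\kappa_1'$ and $\alpha=\alpha'$, take the least $r$ with $\kappa_r\ne\kappa_r'$.
\item If $\alpha\kappa_1=\alpha'\kappa_1'$ and $\alpha\ne\alpha'$, take the least $r\in\{2,3\}$ with $(\kappa_r,\kappa_r')\ne(0,0)$. The terms with $l=1$ agree by \eqref{eq:mean}. If $\Delta$ vanished for every $s$, the two limits in \eqref{eq:psilim} would give first $\alpha\kappa_r=\alpha'\kappa_r'\ne0$ and then $\alpha=\alpha'$.
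\end{itemize}

Let $p$ be the probability generating function of $C$. As $w\to0$ with $|1+w|\le1$,
\[
\log p(1+w)=\sum_{l=1}^3\kappa_l\frac{w^l}{l!}+o(|w|^3).
\]
Put $u_t=t^{-3/(4r)}$, $z=e^{\mathrm iu_t}-1$ and $F_t=\exp(\mathrm iu_t\mathcal N(J_t))$. Then $\E F_t=\prod_ip(1+\pi_iz)$, and our choice of $r$ and $s$ gives
\[
\frac{\E F_t}{\E'F_t}=\exp\Big\{\frac{z^r\sqrt t}{r!}\,(\Delta+o(1))\Big\},\qquad |z|^r\sqrt t\sim t^{-1/4}.
\]
The same expansion gives $\log|\E'F_t|=O(u_t^2\sqrt t)$, which is $O(1)$ because $r\le3$. Therefore
\begin{equation}\label{eq:gap}
|\E F_t-\E'F_t|\asymp t^{-1/4}.
\end{equation}

\emph{Step 3: combining the windows.} Take $t_k=(k\log k)^2$ for all large $k$. Let $\chi_k$ be the real part of $F_{t_k}$ times a constant of modulus one, chosen so that
\[
\beta_k:=\E\chi_k-\E'\chi_k=|\E F_{t_k}-\E'F_{t_k}| .
\]
By \eqref{eq:gap}, $\beta_k^2\asymp1/(k\log k)$. Hence $\Sigma_n:=\sum_{k\le n}\beta_k^2\to\infty$.

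Since $t_{k+1}-t_k\sim2\sqrt{t_k}\log k$, the sets of rounds
\[
\mathcal R_k=\{i:|i/\alpha-t_k|\le\tfrac12\sqrt{t_k}\log k\}
\]
are disjoint for large $k$. Apply \eqref{eq:conc} separately to $i\le4\alpha t_k$ and $i>4\alpha t_k$. The expected contribution to $\mathcal N(J_{t_k})$ from rounds outside $\mathcal R_k$ is at most
\[
Kt_ke^{-\epsilon\log^2k}+Ke^{-\epsilon t_k}=O(k^{-2}).
\]
Define $\chi_k^*$ like $\chi_k$, using only the rounds in $\mathcal R_k$. The $\chi_k^*$ are independent and bounded by one, and $\sum_k\Prob(\chi_k\ne\chi_k^*)<\infty$. Since $\sum_k\beta_k^2/\Sigma_k^2<\infty$, Kolmogorov's strong law and the Borel--Cantelli lemma give
\[
\Sigma_n^{-1}\sum_{k\le n}\beta_k(\chi_k-\E\chi_k)\to0\qquad\text{almost surely.}
\]
The same argument applies in the primed model. So the statistic
\[
\Sigma_n^{-1}\sum_{k\le n}\beta_k(\chi_k-\E'\chi_k)
\]
tends to $1$ under $P_{\alpha,C}$ and to $0$ under $P_{\alpha',C'}$, almost surely. The two laws are singular.
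\end{proof}

Taking $C'$ to be Poisson answers the question of the introduction.

\begin{cor}\label{cor:gamma}
Let $C$ be any count. If $\E C=\operatorname{Var}C=\E(C-\E C)^3=\theta/\alpha$ and \eqref{T} holds, then $P_{\alpha,C}$ is equivalent to $\Gamma_\theta$. Otherwise the two are mutually singular.
\end{cor}

With Poisson counts, \eqref{eq:rk} shows that $\alpha$ and $\gamma$ enter the law of $G$ only through their product. Theorem~\ref{thm:class} shows how special this is. Among counts satisfying \eqref{T}, as soon as $\kappa_2$ or $\kappa_3$ is nonzero, no change of count can hide a change of $\alpha$.

\section{The Infinite Gamma-Poisson Model}
\subsection{Marginals and posteriors}
In the model used in~\cite{rk}, the observations $X_1,X_2,\dots$ are independent $\PPP(G)$ given $G$. Let $\varepsilon_N$ be the total variation distance between the marginal laws of $(X_1,\dots,X_N)$ under the priors $P_{\alpha,C}$ and $\Gamma_\theta$. By the law of large numbers, $G$ is almost surely a function of $(X_n)_{n>N}$ for every $N$. Consequently
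\begin{equation}\label{eq:limit}
\varepsilon_N\uparrow\TV(P_{\alpha,C},\Gamma_\theta)\qquad(N\to\infty).
\end{equation}
Thus $\sup_N\varepsilon_N<1$ exactly under the conditions of Corollary~\ref{cor:gamma}.

Under those conditions the two laws of the infinite data sequence are equivalent. The theorem of Blackwell and Dubins~\cite{bd} says that, for equivalent laws, the conditional distributions of the entire future given the first $N$ terms merge in total variation almost surely. Since $G$ is a function of the future, the two posterior distributions of $G$ merge as well.

\subsection{Bounded round counts}
The obvious way to bound the counts is to use $C=\min(Z,m)$ with $Z\sim\mathrm{Poisson}(\gamma)$ and $m\ge1$. The Poincar\'e inequality for the Poisson law gives
\[
\operatorname{Var}C\le\gamma\,\Prob(Z<m)=\E[Z;Z\le m]<\E C .
\]
So $\varepsilon_N\to1$ for this choice, whatever $m$ and $\theta$ are. The same holds for every count bounded by two, since equivalence requires $\E(C)_3=(\E C)^3>0$. Fixed points of random permutations do much better.

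\begin{thm}\label{thm:bounded}
For $m\ge3$, let $C^{(m)}$ be the number of fixed points of a uniform permutation of $m$ objects. For every $\theta>0$, the law $P_{\theta,C^{(m)}}$ is equivalent to $\Gamma_\theta$, and
\[
\sup_N\varepsilon_N=\TV(P_{\theta,C^{(m)}},\Gamma_\theta)\le K\,(m!)^{-1/10},
\]
where $K$ is an absolute constant.
\end{thm}
\begin{proof}
We have $\E(C^{(m)})_r=1$ for $r\le m$, so Corollary~\ref{cor:gamma} gives equivalence. Let $C'\sim\mathrm{Poisson}(1)$. Recall that
\[
\Prob(C^{(m)}=k)=\frac1{k!}\sum_{l=0}^{m-k}\frac{(-1)^l}{l!}.
\]
It follows that $\TV(C^{(m)},C')\le e_m:=\sum_{n>m}2^n/n!$.

We check that the constants leading to \eqref{eq:merge} are uniform in $m$. In Lemma~\ref{lem:extract}, fix one count $D$ for $d=1$. Both $C^{(m)}$ and $C'$ give mass at least $1/(3\,k!)$ to each $k\le m-2$. So for all large $m$ we may take $q=1$, $a=0$ and a common $\eta$. The constants in Lemma~\ref{lem:swap} depend only on $\delta$, on a bound for the expectations in \eqref{T}, and on $k_0$ and $\Prob(C'=k_0)$. Both counts satisfy $\Prob(C\ge k)\le\E\binom Ck\le1/k!$. This bounds those expectations uniformly, and makes the series in Lemma~\ref{lem:swap} uniformly $O(1/b_0)$.

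The distance in \eqref{eq:merge} is therefore at most $Kb_0^{-1/4}$ for all large $m$ and $b_0$. Coupling the counts in the head gives
\[
\TV(\Pi^{C^{(m)}},\Pi^{C'})\le b_0^2e_m+Kb_0^{-1/4}.
\]
With $b_0=\lceil e_m^{-4/9}\rceil$, the right side is at most $Ke_m^{1/9}\le K(m!)^{-1/10}$. Enlarging $K$ covers the remaining values of $m$. These point processes do not involve $\theta$, $c$ or $H$, so $K$ is absolute. The result follows from \eqref{eq:limit}.
\end{proof}

We have not optimized the exponent. The constant produced by the proof is far too large to guide the choice of $m$ in practice.

\section{Conclusion}
We have determined how much of the Poisson assumption the stick-breaking construction of the gamma process needs, up to equivalence of measures: three moments and the tail condition \eqref{T}. Bounded counts can meet these requirements, and can approximate the gamma process in total variation uniformly over all sample sizes. Theorems~\ref{thm:equiv} and~\ref{thm:bounded} were proved before the exponential multipliers were attached, so the same comparisons of priors hold for the decoupled Bondesson representations of~\cite{chhb}. Whether bounded counts improve variational inference in practice remains to be tested.

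\end{document}
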